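\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Exc}{\mathrm{Excess}}
\newcommand{\Rb}{\bar R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}

\begin{document}
\title{Optimal almost-sure regret with any number of experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized algorithm for prediction with expert advice follows one expert in each round, so the regret that it actually incurs is random. The standard analysis adds a concentration term to a bound on the mean. With $n$ experts this gives the almost-sure bound $\frac12\varphi\sqrt t+O(\sqrt{t\ln n})$, where $\varphi=\sqrt{2\ln\ln t}$.

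We determine the optimal second term for every $n$, and find that it is of smaller order than $\sqrt t$. The minimax almost-sure regret is
\[
\tfrac12\varphi\sqrt t+(c_n+o(1))\,\varphi^{-1/3}\sqrt t,
\qquad
c_n=3\Big(\frac{\pi}{16}\Big[2^{n-2}-\binom{n-1}{\lfloor n/2\rfloor}\Big]\Big)^{2/3}.
\]
The same constant gives the optimal high-confidence bound for a known time horizon. Without a horizon, it can be attained only by an algorithm that reacts to its own past random draws. We also show that, for large $n$, both terms of the classical high-confidence bound are sharp until $\ln(1/\delta)$ reaches $16^{(1+o(1))n}$, where its second term collapses.
\end{abstract}

\section{Introduction}

Prediction with expert advice is a repeated game that goes back to Hannan~\cite{Hannan}. In each round an algorithm draws one of $n$ experts from a distribution of its choice. An adversary, who sees the distribution but not the draw, gives every expert a cost in $[0,1]$. The \emph{regret} is the total cost of the experts that were drawn, minus the total cost of the best single expert. It is a random variable, and the classical goal of Hannan consistency concerns its almost-sure behaviour.

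Work on exact optimality has concentrated on the mean of this variable. For a known horizon $T$, the minimax constant has been found for up to five experts \cite{Cover,GPS,ABG,BEZ,CD5}, and the regret is asymptotic to $\sqrt{(T/2)\ln n}$ for large $n$ \cite{CFHHSW}. For an unknown horizon, Harvey, Liaw, Perkins and Randhawa~\cite{HLPR} proved that the optimal mean regret with two experts is $\gamma\sqrt t/2$, where $\gamma\approx1.307$.

Guarantees on the regret itself are normally obtained in two steps. One makes the mean small, and then adds a martingale bound for the sampling noise. For example, multiplicative weights (MWU) satisfies
\begin{equation}\label{eq:classical}
\Reg(T)\le\sqrt{(T/2)\ln(1/\delta)}+\sqrt{(T/2)\ln n}
\end{equation}
with probability $1-\delta$ \cite[Corollary 4.2]{CBL}. In the anytime setting the same method gives $\sqrt{(t/2)\ln\ln t}+O(\sqrt{t\ln n})$ almost surely. Harvey et al.\ showed that the order $\sqrt{t\ln\ln t}$ cannot be avoided \cite[\S2.1.1, Appendix C]{HLPR}, and they then restricted their attention to the mean.

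The first term in these bounds is only the fluctuation of a fair coin. The whole cost of learning, and the whole dependence on $n$, lie in the second term. This paper asks what the optimal second term is, and which algorithm attains it.

\paragraph{Results and techniques.}
We answer both questions for every $n$. With $\varphi=\sqrt{2\ln\ln t}$, the optimal second term is $(c_n+o(1))\varphi^{-1/3}\sqrt t$, where
\begin{equation}\label{eq:cn}
c_n=3\Big(\frac{\pi N_n}{16}\Big)^{2/3},
\qquad
N_n=2^{n-2}-\binom{n-1}{\lfloor n/2\rfloor}.
\end{equation}
For $n=2,3,\ldots,8$ the integers $N_n$ are $0,0,1,2,6,12,29$. Thus learning costs $o(\sqrt t)$, and its order changes between three and four experts.

The two-step method is loose because the adversary cannot maximize the noise and the mean at once. The noise has full variance only when the costs split the algorithm's distribution into two equal halves. This confines the adversary to a finite arrangement of hyperplanes in the simplex, and $N_n$ measures how much a martingale can cross those hyperplanes.

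The anytime algorithm uses a second idea. The noise can be extreme at time $T$ only if it has grown along a straight line, and the slope of that line reveals $T$ long in advance. So the algorithm can read the dangerous horizon off its own draws. As a result, an unknown horizon does not increase $c_n$, although it does increase the optimal constant for the mean~\cite{LS,HLPR}. We prove that no algorithm that ignores its own draws has this property.

\paragraph{Application.}
Our methods also decide when \eqref{eq:classical} can be improved for large $n$. Both of its terms are asymptotically sharp if $\ln(1/\delta)\le16^{(1-\eps)n}$. The second term can be replaced by $o(\sqrt T)$ if $\ln(1/\delta)\ge16^{(1+\eps)n}$.

\paragraph{Related work.}
The closest earlier result is the lower bound in \cite[Appendix C]{HLPR}. The upper bounds known to us for the realized regret treat the mean and the noise separately; a recent time-uniform version is in \cite[\S3.2.3]{Bal}. For the mean, Cai et al.\ recently matched the fixed-time constant with an anytime algorithm as $n\to\infty$ (see \cite[Remark 2.12]{CD6}). Calder and Drenska~\cite{CD6} showed that for $n\ge6$ no single rank-based adversary is globally optimal, in contrast with the solved cases $n\le5$.

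Several of our tools are borrowed. Playing against a martingale of comparators is the method of repeated games with incomplete information \cite{AM,MZ}. The walk in Section~\ref{sec:walk} combines the dimension count of Beck and Fiala~\cite{BF} with tangential steps as in Kohn and Serfaty~\cite{KS}. That extreme paths are straight is familiar from Strassen's theorem~\cite{Strassen}.

\section{Discussion of results and techniques}

\subsection{Formal problem statement}

Let $\Delta_n$ be the probability simplex, and write $x(S)=\sum_{i\in S}x_i$. In round $t$ the algorithm picks $x_t\in\Delta_n$. The adversary then picks $\ell_t\in[0,1]^n$, and finally $I_t$ is drawn from $x_t$. Both players may use the entire past, including $I_1,\ldots,I_{t-1}$. This is the non-oblivious model of \cite[\S4.1]{CBL} and \cite[\S2.1.1]{HLPR}. With $L_t=\sum_{s\le t}\ell_s$, define
\[
\Reg(t)=\sum_{s\le t}\ell_{s,I_s}-\min_iL_{t,i}.
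\]
An algorithm is \emph{loss-driven} if $x_t$ is a function of $\ell_1,\ldots,\ell_{t-1}$ alone. Examples are MWU, follow-the-regularized-leader, and the algorithm of~\cite{HLPR}.

\paragraph{Anytime setting.}
Let $\varphi(t)=\sqrt{2\ln\ln t}$. We measure the second term by
\[
\Exc(t)=\frac{\Reg(t)-\frac12\varphi(t)\sqrt t}{\varphi(t)^{-1/3}\sqrt t}.
\]

\paragraph{Fixed-time setting.}
Write the failure probability as $\delta=e^{-z^2/2}$. Let $r(n,T,z)$ be the infimum of those $r$ for which some algorithm guarantees $\Pr[\Reg(T)>r]\le\delta$ against every adversary.

\subsection{Statement of results}

\begin{theorem}[Main result]\label{thm:main}
Let $n\ge2$.
\begin{enumerate}
\item[(1)] Algorithm~\ref{alg:main} satisfies $\limsup_t\Exc(t)\le c_n$ almost surely, against every adversary.
\item[(2)] There is an adversary against which every algorithm has $\limsup_t\Exc(t)\ge c_n$ almost surely.
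\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:fixed}
Fix $n\ge2$. As $z\to\infty$, uniformly over $T\ge z^6$,
\[
r(n,T,z)=\tfrac12z\sqrt T+(c_n+o(1))\,z^{-1/3}\sqrt T .
\]
The upper bound is attained by a loss-driven algorithm.
\end{theorem}

\begin{theorem}\label{thm:driven}
For every $n\ge2$ there is $c_n'>c_n$ with the following property. For each loss-driven algorithm, some fixed sequence of costs gives $\limsup_t\Exc(t)\ge c_n'$ almost surely.
\end{theorem}

The upper bounds are proved in Section~\ref{sec:ub} and the lower bounds in Section~\ref{sec:lb}.

Algorithm~\ref{alg:main} calls a subroutine $\textsc{Block}(T,z)$, constructed in Proposition~\ref{prop:block}, which plays slightly more than $T$ rounds. It also uses a sequence of \emph{checkpoints}. The first checkpoint is a large constant depending on $n$, and the checkpoint after $s$ is $\lceil s(1+1/\varphi(s))\rceil$. By MWU we mean the anytime version, whose mean regret after $t$ rounds is at most $\sqrt{t\ln n}$ \cite[Theorem 2.4]{Bubeck}.

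\begin{algorithm}[ht]
\caption{An optimal anytime algorithm. Here $M_s=\sum_{t\le s}(\ell_{t,I_t}-\ip{x_t}{\ell_t})$ is the sampling noise, which is never reset.}\label{alg:main}
\begin{algorithmic}[1]
\Loop
\State Run a fresh copy of MWU until the end of a checkpoint round $s$ with $M_s\ge\frac12\varphi(s)^{3/5}\sqrt s$.
\State Set $\hat T\gets\lceil\varphi(s)^{4/5}s\rceil$.
\State Run a fresh copy of $\textsc{Block}(\hat T,\varphi(s))$ to completion. \Comment{an \emph{alert}}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{remark}
These are asymptotic results for fixed $n$. Since $c_n$ grows exponentially, they improve on \eqref{eq:classical} only at very high confidence, as Theorem~\ref{thm:many} makes precise. For $n=2,3$ they show that the second term is $o(\varphi^{-1/3}\sqrt t)$; we do not determine its exact order in those two cases.
\end{remark}

\paragraph{Notation.}
We write $N=N_n$ and
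\[
W=z^{-1/3}\sqrt T,\qquad\theta=1/\ln z .
\]
Unless stated otherwise, $C$ and $O(\cdot)$ may depend on $n$, and $o(\cdot)$ refers to $z\to\infty$ uniformly over $T\ge z^6$. In this range $z^2=o(W)$.

\subsection{Techniques}

\paragraph{Lower Bound.}
Suppose that the adversary charges cost $1$ to a set $S$ with $x_t(S)=\frac12+y$. The noise then has variance $\frac14-y^2$. At confidence level $z$, this loss of variance is worth $\mu y^2$ in regret, where $\mu\approx z/\sqrt T$. We therefore study a deterministic game in which the adversary earns the mean regret and pays $\mu y^2$ per round.

The adversary moves a comparator through the simplex as a martingale, and it profits by making the comparator oscillate across a hyperplane $\{p:p(S)=\frac12\}$. The profit is concave in the total amount of crossing, so that amount should be nearly deterministic. This imposes one linear constraint on each step. The constraint can be met as long as three coordinates are positive, which explains the special role of $n\le3$.

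\paragraph{Upper Bound.}
We use follow-the-regularized-leader, with a regularizer that has a rounded corner along each of those hyperplanes. Shortly before the horizon, the algorithm \emph{shrinks} the regularizer. Ordinarily this would cause regret when one expert has most of the weight. But then no split is balanced, and the variance lost by the adversary pays for the shrinking.

\subsection{Application}

\begin{theorem}\label{thm:many}
Fix $\eps\in(0,1)$, and let $n\to\infty$ and $z=z(n)\to\infty$. Consider the upper and lower limits, as $T\to\infty$, of $r(n,T,z)/\sqrt T-z/2$.
\begin{enumerate}
\item[(1)] If $z\le4^{(1-\eps)n}$, both are $(1+o(1))\sqrt{(\ln n)/2}$.
\item[(2)] If $z\ge4^{(1+\eps)n}$, both tend to $0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:many}.

\subsection{An expression for the regret involving the variance}

We have $\Reg(t)=\Rb_t+M_t$, where
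\[
\Rb_t=\sum_{s\le t}\ip{x_s}{\ell_s}-\min_iL_{t,i}
\]
is the \emph{mean regret}. If time is cut into consecutive phases, then $\Rb_t$ is at most the sum of the mean regrets of the phases. Define the \emph{deficit} $d(x,\ell)=\frac14-\operatorname{Var}_{i\sim x}(\ell_i)$, and let
\[
d_t=d(x_t,\ell_t),\qquad D_t=\sum_{s\le t}d_s,\qquad V_t=t/4-D_t .
\]

\begin{fact}\label{f:deficit}
The deficit is concave in $\ell$, and $d(x,\ind_S)=(x(S)-\frac12)^2$. Moreover $d(x,\ell)\ge(\|x\|_\infty-\frac12)_+^2$.
\end{fact}
\begin{proof}
The first two claims are immediate. By concavity it is enough to check the third at $\ell=\ind_S$, where either $x(S)\ge\|x\|_\infty$ or $x(S)\le1-\|x\|_\infty$.
\end{proof}

\begin{fact}\label{f:ville}
Fix numbers $\lambda_s\in[-1,1]$ and $b>0$. With probability at least $1-e^{-b}$,
\[
\sum_{s\le t}\Big(\lambda_s(M_s-M_{s-1})-\tfrac12\lambda_s^2(V_s-V_{s-1})-|\lambda_s|^3\Big)\le b\qquad\text{for all }t.
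\]
\end{fact}
\begin{proof}
Since $e^u\le1+u+u^2/2+|u|^3$ for $|u|\le1$, the exponential of the sum is a supermartingale. Apply Ville's maximal inequality.
\end{proof}

Taking $\lambda_s=2z/\sqrt T\le1$ shows that, with probability at least $1-e^{-z^2/2}$,
\begin{equation}\label{eq:noise}
\Reg(T)\le\tfrac12z\sqrt T+\Big(\Rb_T-\frac z{\sqrt T}D_T\Big)+4z^2 .
\end{equation}

\subsection{Basic facts about splits}

A \emph{split} is an unordered pair $\{S,[n]\setminus S\}$. The symbol $\sum_S$ denotes a sum over one representative of each of the $2^{n-1}$ splits. For $p\in\Delta_n$ let
\[
F(p)=\sum_S|p(S)-\tfrac12|=2^{n-2}\,\E\Big|\sum_i\varepsilon_ip_i\Big|,
\]
where the $\varepsilon_i$ are independent uniform signs. This function is convex and $2^{n-2}$-Lipschitz for $\|\cdot\|_1$. Let $\cP=\{p\in\Delta_n:\|p\|_\infty\le\frac12\}$.

\begin{fact}\label{f:F}\leavevmode
\begin{enumerate}
\item[(1)] $\cP$ is the convex hull of the \emph{edge midpoints} $(e_i+e_j)/2$, $i\ne j$.
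\item[(2)] $2^{n-2}\|p\|_\infty\le F(p)\le2^{n-3}+2^{n-2}(\|p\|_\infty-\frac12)_+$.
\item[(3)] $F$ is minimized at the uniform distribution, where it equals $2^{n-3}-N/2$.
\end{enumerate}
\end{fact}
\begin{proof}
(1) A vertex of $\cP$ has at most one coordinate outside $\{0,\frac12\}$. The coordinates sum to $1$, so it has none.

(2) The lower bound is Jensen's inequality, conditionally on the sign of the largest coordinate. It is an equality if that coordinate is at least $\frac12$. On $\cP$, the upper bound follows from (1) and convexity.

(3) Use symmetry, convexity and the identity $\E|\sum_i\varepsilon_i|=n2^{1-n}\binom{n-1}{\lfloor n/2\rfloor}$.
\end{proof}

\section{Upper bound}\label{sec:ub}

\subsection{Trading mean regret for variance}

Fix $\mu>0$. For $w>0$ put $a=\pi/(4\mu w)$ and
\[
\psi_w(y)=\frac1{2\mu}\int_0^{y/a}\arctan s\,\mathrm ds,
\qquad
h_w(p)=\sum_S\psi_w\big(p(S)-\tfrac12\big)-2^{n-3}w .
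\]
The function $\psi_w$ is even, and $\psi_w'(y)=\frac{2w}\pi\arctan(y/a)$. For $|y|\le\frac12$,
\begin{equation}\label{eq:psi}
\psi_w''(y)=\frac1{2\mu(a^2+y^2)},\qquad
0\le\partial_w\psi_w(y)\le|y|,\qquad
0\le\psi_w(y)\le w|y| .
\end{equation}
If $a\le1$, then integrating $w-\psi_w'(y)\le w\min\{1,a/y\}$ over $y>0$ also gives
\begin{equation}\label{eq:psi2}
\psi_w(y)\ge w|y|-wa\big(1+\ln(1/a)\big).
\end{equation}

\begin{lemma}\label{lem:step}
Suppose that $a\le1$, and that $x$ minimizes $J(p)=\ip Lp+h_w(p)$ over $\Delta_n$. Then for all $\ell\in[0,1]^n$ and $p\in\Delta_n$,
\[
\ip\ell{x-p}-\big(J(p)-J(x)\big)\le\mu\,d(x,\ell)+\mu a^2+8\mu^2 .
\]
\end{lemma}
\begin{proof}
The left side is affine in $\ell$ and the right side is concave, so we may assume that $\ell=\ind_S$. Let $y=x(S)-\frac12$, $y'=p(S)-\frac12$ and $r=|y-y'|$. By first-order optimality, $J(p)-J(x)$ is at least the Bregman divergence of $h_w$. This in turn is at least the divergence of the single term for $S$, namely
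\[
B=\psi_w(y')-\psi_w(y)-\psi_w'(y)(y'-y).
\]
So the left side is at most $r-B$. Since $\psi_w''\ge1/(4\mu)$, we have $r-B\le0$ when $r\ge8\mu$. If $r<8\mu$, then $\psi_w''\ge1/(2\mu A)$ between $y$ and $y'$, where $A=a^2+y^2+8\mu$. Hence $r-B\le r-r^2/(4\mu A)\le\mu A$.
\end{proof}

\begin{lemma}\label{lem:ftrl}
Let $w_1\ge w_2\ge\cdots$ satisfy $a_t:=\pi/(4\mu w_t)\le1$. Let $x_t$ minimize $\ip{L_{t-1}}p+h_{w_t}(p)$ over $\Delta_n$. Then
\[
\Rb_t\le2^{n-3}w_t-\min h_{w_1}+\mu D_t+\sum_{s\le t}(\mu a_s^2+8\mu^2)+2^{n-2}\sum_{s=2}^t(w_{s-1}-w_s)\sqrt{d_s}.
\]
\end{lemma}
\begin{proof}
Let $m_s$ and $m_s^+$ be the minima of $\ip{L_{s-1}}\cdot+h_{w_s}$ and $\ip{L_s}\cdot+h_{w_s}$. Lemma~\ref{lem:step} gives
\[
\ip{x_s}{\ell_s}\le m_s^+-m_s+\mu d_s+\mu a_s^2+8\mu^2 .
\]
By \eqref{eq:psi}, Fact~\ref{f:F}(2) and Fact~\ref{f:deficit},
\[
m_{s-1}^+-m_s\le h_{w_{s-1}}(x_s)-h_{w_s}(x_s)\le(w_{s-1}-w_s)\big(F(x_s)-2^{n-3}\big)\le2^{n-2}(w_{s-1}-w_s)\sqrt{d_s}.
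\]
Now sum over $s$, using $m_1=\min h_{w_1}$ and $m_t^+\le\min_iL_{t,i}+2^{n-3}w_t$.
\end{proof}

\subsection{Analysis when the horizon is approximately known}

\begin{proposition}\label{prop:block}
For large $z$ and $T\ge z^6$, there is a loss-driven algorithm $\textsc{Block}(T,z)$ that plays $\lfloor(1+\theta^3)T\rfloor$ rounds and satisfies, on every cost sequence,
\begin{enumerate}
\item[(1)] $\Rb_t\le(1-\theta)\frac z{\sqrt T}D_t+(c_n+o(1))W$ for $t\ge(1-\theta^3)T$;
\item[(2)] $\Rb_t\le(1-\theta)\frac z{\sqrt T}D_t+CW/\theta$ for all $t$;
\item[(3)] $\Rb_t\le C\sqrt T/\theta$ for all $t$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set
\[
\mu=(1-3\theta)\frac z{\sqrt T},\qquad w=\Big(\frac{\pi^2T}{4\mu(N+\theta)}\Big)^{1/3},\qquad a=\frac\pi{4\mu w}.
\]
Then $w=O(\theta^{-1/3}W)$, $a=O(z^{-2/3})$ and $\mu a^2T=(N+\theta)w/4$. Let $w_t=w$ until time $(1-2\theta^3)T$, let $w_t=\theta w$ from time $(1-\theta^3)T$ onwards, and interpolate linearly in between. Since $a_t\le a/\theta\le1$, Lemma~\ref{lem:ftrl} applies. We estimate its terms.
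\begin{itemize}
\item By \eqref{eq:psi2} and Fact~\ref{f:F}(3), $-\min h_w\le Nw/2+O(\ln z/\mu)=Nw/2+o(W)$.
\item At most $3\theta^3T+1$ rounds have $a_s\ne a$. So the first sum is at most $(1+O(\theta))(N+\theta)w/4+o(W)$.
\item We have $\sum_s(w_{s-1}-w_s)^2\le w^2/(\theta^3T)$. By the AM--GM inequality, the last term is at most $\theta\mu D_t+O(w^2/(\theta^4\mu T))=\theta\mu D_t+o(W)$.
\end{itemize}
Since $\frac34(N+\theta)w=(c_n+o(1))W$, we obtain
\begin{equation}\label{eq:base}
\Rb_t\le(1-2\theta)\frac z{\sqrt T}D_t+(c_n+o(1))W+2^{n-3}w_t .
\end{equation}
This gives (1) and (2), because $\theta w=o(W)$.

To obtain (3) we add a safeguard. After the first round $s$ with $\theta zD_s/\sqrt T\ge2\sqrt{T\ln n}$, switch to a fresh copy of MWU. Up to and including that round, $zD_t/\sqrt T=O(\sqrt T/\theta)$, so (3) follows from \eqref{eq:base}. For $t>s$ and large $z$,
\[
\Rb_t\le(1-2\theta)\frac z{\sqrt T}D_s+CW/\theta+\sqrt{2T\ln n}\le(1-\theta)\frac z{\sqrt T}D_s,
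\]
which implies all three claims.
\end{proof}

Part (1) and \eqref{eq:noise} prove the upper bound in Theorem~\ref{thm:fixed}.

\subsection{Analysis of Algorithm~\ref{alg:main}}

The next lemma says that nearly extreme noise must have grown in proportion to its variance.

\begin{lemma}\label{lem:straight}
Almost surely, the following holds for all large $T$, with $z=\varphi(T)$. There are $\lambda=(1+O(1/z))\,2z/\sqrt T$ and $\zeta=(1+o(1))z^{4/7}$ such that $Y:=M_T+\frac\lambda2D_T-\frac12z\sqrt T$ satisfies
\begin{align}
\lambda Y&\le C\ln z,\label{eq:s1}\\
\lambda Y+\zeta\,|M_s-\lambda V_s|/\sqrt s&\le\zeta^2/8+C\ln z\qquad\text{for all checkpoints }s\in[T/z^2,T].\label{eq:s2}
\end{align}
\end{lemma}
\begin{proof}
For a checkpoint $T'$ put $z'=\varphi(T')$, $\lambda=2z'/\sqrt{T'}$ and $\zeta=(z')^{4/7}$. Take any checkpoint $s\in[T'/(z')^3,T']$ and any $\nu\in\{0,\pm\zeta/\sqrt s\}$. Apply Fact~\ref{f:ville} with slope $\lambda+\nu$ up to time $s$, slope $\lambda$ afterwards, and $b=(z')^2/2+8\ln z'$.

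There are $O((z')^2)$ pairs $(s,\nu)$, and $O(z')$ checkpoints $T'$ in $[2^m,2^{m+1}]$. So the failure probabilities for this interval add up to $O(m^{-1}(\ln m)^{-5/2})$. By the Borel--Cantelli lemma, only finitely many failures occur.

Given a large $T$, let $T'$ be the last checkpoint not exceeding $T$. The cubic terms up to time $T$ add up to $o(1)$, so
\[
\lambda M_T-\tfrac12\lambda^2V_T+\nu(M_s-\lambda V_s)-\tfrac12\nu^2V_s\le z^2/2+C\ln z .
\]
The first two terms equal $\lambda Y+z^2/2-\frac T8(\lambda-2z/\sqrt T)^2=\lambda Y+z^2/2-O(1)$. Finally, $V_s\le s/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Work on the event of Lemma~\ref{lem:straight}. Let $T$ be large, $z=\varphi(T)$ and $\mu_0=z/\sqrt T$. We may assume that
\begin{equation}\label{eq:bad}
\Reg(T)\ge\tfrac12z\sqrt T,
\end{equation}
since otherwise $\Exc(T)<0$. Note that $\varphi(s)=z+o(1)$ for $s\in[T/z^2,T]$.

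\paragraph{Step 1: a crude bound.}
The end times of successive alerts grow by a factor of at least $4$. Summing the MWU bound and Proposition~\ref{prop:block}(3) over phases gives
\begin{equation}\label{eq:past}
\Rb_t\le C\sqrt t\,\ln\varphi(t)\qquad\text{for large $t$ outside alerts.}
\end{equation}
Suppose instead that $T$ lies in an alert that was raised at time $s$. Put $\hat\theta=1/\ln\varphi(s)\ge\theta$. Then $T\le(1+2\hat\theta^3)\hat T$, so the coefficient of the deficit in Proposition~\ref{prop:block} satisfies
\begin{equation}\label{eq:coef}
(1-\hat\theta)\,\varphi(s)/\sqrt{\hat T}\le(1-\theta/2)\mu_0 .
\end{equation}
The additive term in Proposition~\ref{prop:block}(2) is $O(z^{1/15}\sqrt T\ln z)$. In either case,
\[
\Rb_T\le(1-\theta/2)\mu_0D_T+z^{1/12}\sqrt T .
\]

\paragraph{Step 2: the noise is nearly linear.}
By \eqref{eq:bad} and Step 1,
\[
Y\ge\tfrac\lambda2D_T-\Rb_T\ge\tfrac\theta4\mu_0D_T-z^{1/12}\sqrt T .
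\]
Now \eqref{eq:s1} gives $D_T=O(Tz^{-11/12}\ln z)$. Also $\lambda Y\ge-3z^{13/12}$ and $\frac{13}{12}<\frac87$, so \eqref{eq:s2} gives $|M_s-\lambda V_s|\le z^{4/7}\sqrt s$. Put $s^*=Tz^{-4/5}$. For every checkpoint $s\in[T/z^2,2s^*]$ we conclude that
\begin{equation}\label{eq:signal}
\frac{M_s}{\frac12\varphi(s)^{3/5}\sqrt s}=\sqrt{\frac s{s^*}}\Big(1-\frac{4D_s}s\Big)+O(z^{-1/35}).
\end{equation}
For $s\ge s^*$ we also have $D_s/s=O(z^{-7/60}\ln z)$.

\paragraph{Step 3: the alert is on time.}
Let $\eta=z^{-1/40}$. By \eqref{eq:signal}, the test in line 2 fails at all checkpoints in $[T/z^2,(1-\eta)s^*]$ and succeeds at all checkpoints in $[(1+\eta)s^*,2s^*]$. An alert raised before time $T/z^2$ ends by time $O(Tz^{-6/5})=o(s^*)$. Hence an alert is raised at some time $s=(1+O(\eta))s^*$.

For this alert, $\hat T=(1+O(\eta))T$ and $T-s=(1+O(\eta))\hat T$. Since $\eta=o(\theta^3)$, the alert is still running at time $T$, and Proposition~\ref{prop:block}(1) applies. By \eqref{eq:past}, the earlier rounds contribute $O(z^{-2/5}\sqrt T\ln z)=o(W)$. Using \eqref{eq:coef}, we get $\Rb_T\le\frac\lambda2D_T+(c_n+o(1))W$. Therefore
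\[
\Reg(T)\le\tfrac12z\sqrt T+Y+(c_n+o(1))W,
\]
and $Y\le o(W)$ by \eqref{eq:s1}.
\end{proof}

\section{Lower bound}\label{sec:lb}

In this section all costs are in $\{0,1\}$. Let
\[
y_t=\ip{x_t}{\ell_t}-\tfrac12,\qquad\omega(y)=y^2+4y^4,\qquad\mu=(1+\theta)z/\sqrt T .
\]
On $[-\frac12,\frac12]$ the function $\omega$ is $3$-Lipschitz and at most $\frac12$. The \emph{spread} of a vector $L$ is $\max_iL_i-\min_iL_i$. The core of the lower bound is a deterministic statement.

\begin{proposition}\label{prop:game}
There is a deterministic adversary which, for every sequence of plays $x_1,\ldots,x_T$, keeps the spread of $L_t$ at most $20z\sqrt T$ and ensures
\[
\Rb_T\ge\mu\sum_{t\le T}\omega(y_t)+(c_n-o(1))W .
\]
\end{proposition}

We first show how this yields a tail bound, and then prove it in Sections~\ref{sec:plans}--\ref{sec:game}.

\subsection{Large noise}

\begin{lemma}\label{lem:tail}
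Let $z$ exceed a suitable absolute constant, and let $T\ge z^6$. For every algorithm and every adversary with costs in $\{0,1\}$,
\[
\Pr\Big[M_T+\mu\sum_{t\le T}\omega(y_t)\ge(z/2-z^{-1/2})\sqrt T\Big]\ge\exp\big(-z^2/2+\sqrt z/2\big).
\]
\end{lemma}
\begin{proof}
We change the measure so that the noise follows a bridge. Write $q_t=\frac12+y_t$ and $\xi_t=\ell_{t,I_t}$. Let $\beta_0=(z-z^{-1/2})/(2\sqrt T)$ and $s_0=Tz^{-3/2}$. Under a new measure $Q$, let $\xi_t=1$ with conditional probability $q_t+b_t$, where
\[
b_t=\beta_{t-1}\big(1-2\omega(y_t)\big),\qquad
\beta_t=\beta_{t-1}-\frac{\xi_t-q_t-b_t}{T+s_0-t}.
\]
All other conditional laws are unchanged. If $|\beta_t-\beta_0|$ ever exceeds $\theta\beta_0$, we freeze $\beta_t$ and use no further tilt. Let $E$ be the event that this does not happen by time $T$. Since $1-2\omega(y)=(1-4y^2)(1+2y^2)$, we have $0\le b_t\le12\beta_0q_t(1-q_t)$, so $Q$ is well defined.

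On $E$, summing the increments of $(T+s_0-t)\beta_t$ gives
\[
M_T+2\sum_{t\le T}\beta_{t-1}\omega(y_t)=(T+s_0)\beta_0-s_0\beta_T\ge(T-\theta s_0)\beta_0\ge(z/2-z^{-1/2})\sqrt T .
\]
Also $2\beta_{t-1}\le\mu$ on $E$. So it suffices to bound $\Pr[E]$ from below.

The process $\beta_t$ is a $Q$-martingale, and its $t$th increment lies in an interval of length $1/(T+s_0-t)$. The maximal Azuma--Hoeffding inequality gives $Q(E^c)\le2\exp(-\theta^2\beta_0^2s_0)\le z^{-2}$. Orthogonality of the increments gives $\E_Q\beta_t^2\le\beta_0^2+1/(T+s_0-t)$.

A round with $b_t\ne0$ has conditional relative entropy
\[
(1+O(\beta_0))\frac{b_t^2}{2q_t(1-q_t)}=(1+O(\beta_0))\,2\beta_{t-1}^2(1-4y_t^2)(1+2y_t^2)^2\le(1+O(\beta_0))\,2\beta_{t-1}^2 .
\]
Since $\beta_0^3T\le1$, the total relative entropy $K$ of $Q$ with respect to the true law satisfies
\[
K\le2\beta_0^2T+O(\ln z)\le z^2/2-\sqrt z+O(\ln z).
\]
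The data-processing inequality gives $\ln\Pr[E]\ge-(K+\ln2)/Q(E)$, and the lemma follows.
\end{proof}

Against the adversary of Proposition~\ref{prop:game}, every algorithm therefore satisfies
\begin{equation}\label{eq:success}
\Pr\big[\Reg(T)\ge\tfrac12z\sqrt T+(c_n-o(1))W\big]\ge\exp\big(-z^2/2+\sqrt z/2\big).
\end{equation}
This is the lower bound in Theorem~\ref{thm:fixed}.

\subsection{A random adversary}\label{sec:plans}

Fix integers $T\le T'$. A \emph{plan} consists of a filtration $(\cG_t)$, a stopping time $\tau\in[T,T']$, a martingale $u_t\in\Delta_n$, and adapted vectors $\tilde\ell_t\in\{0,1\}^n$ with $\E[\tilde\ell_t\mid\cG_{t-1}]=(\frac12,\ldots,\frac12)$. A plan makes no reference to an algorithm. Define
\[
g_t=\E\big[\ip{\tilde\ell_t}{u_{t-1}-u_t}\mid\cG_{t-1}\big],\qquad\tilde y_t=\ip{\tilde\ell_t}{u_{t-1}}-\tfrac12 .
\]
The \emph{value} of the plan is $\mathcal V=\E\sum_{t\le\tau}\big((1-3\mu)g_t-\mu\,\omega(\tilde y_t)\big)$.

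\begin{lemma}\label{lem:plan}
Let $\mu\le\frac13$. For every plan there is a deterministic adversary which, for every sequence of plays, stops at a time $t\in[T,T']$ with
\[
\Rb_t-\mu\sum_{s\le t}\omega(y_s)\ge\mathcal V-2\mu^2T' .
\]
Suppose also that $g_t\le\mu$ always and that $\mu T'\ge1$. Then the adversary can keep the spread at most $5\mu T'$, at an additional loss of $2n^2\mu T'e^{-\mu^2T'/2}$.
\end{lemma}
\begin{proof}
Regard the left side as the payoff of a game of perfect information, with or without the constraint on the spread. There are finitely many states $(t,L_t)$. In each state the algorithm has a compact set of moves and the adversary has a finite set, which includes $\ell=0$. By backward induction, the game has a value that each player can guarantee deterministically. So it suffices to give a random adversary with the stated expected payoff against every deterministic algorithm.

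Sample the plan. In round $t$, independently with probability $3\mu$, play the indicator of $\{i:x_{t,i}>u_{t-1,i}\}$. Otherwise play $\tilde\ell_t$. Stop at time $\tau$. We have $\Rb_\tau\ge\sum_{t\le\tau}\ip{\ell_t}{x_t-u_\tau}$, and optional stopping lets us replace $u_\tau$ by $u_t$ in the expectation of the $t$th term.

Condition on the past, and let $r=\sum_i(x_{t,i}-u_{t-1,i})_+$. In a round of the first kind, $\ip{\ell_t}{x_t-u_t}$ has mean $r$, and $\omega(y_t)\le\frac12$. In a round of the second kind it has mean $g_t$, and $\omega(y_t)\le\omega(\tilde y_t)+3r$. The gain $3\mu r$ from the first kind covers the term $3\mu r$ in the penalty. Hence the round contributes at least
\[
(1-3\mu)g_t-\mu\E[\omega(\tilde y_t)\mid\cG_{t-1}]-2\mu^2,
\]
which proves the first claim.

For the second claim, play $\ell=0$ once the spread has exceeded $4\mu T'$. Each difference $L_{t,i}-L_{t,j}$ has increments in $[-1,1]$ and drift at most $3\mu$. By the maximal Azuma--Hoeffding inequality, the spread exceeds $4\mu T'$ with probability at most $n^2e^{-\mu^2T'/2}$. Each subsequent round contributes $-\mu/2$, which is at most $2\mu$ below the displayed bound.
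\end{proof}

\subsection{A martingale that crosses the hyperplanes}\label{sec:walk}

A \emph{crossing of width $\kappa$} is a step from $u$ to $u\pm\kappa v$, with equal probabilities, where $u(S)=\frac12$, $v(S)=1$ and $v([n])=0$ for some $S$.

\begin{lemma}\label{lem:walk}
Let $n\ge4$ and $\eta>0$. There is a finite absorbing Markov chain whose states have positions in $\cP$, and some of whose steps are designated as crossings, with the following properties.
\begin{enumerate}
\item[(1)] The positions form a martingale, and every crossing has width at most $\eta$.
\item[(2)] The total width $\Lambda$ of all crossings satisfies $\E(\Lambda-N/2)^2\le\eta$.
\item[(3)] From every state, the expected total width of the remaining crossings is at most $N/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (3) follows from (1). Indeed, $F$ is convex, a crossing of width $\kappa$ raises its expectation by at least $\kappa$, and $F$ varies by $N/2$ on $\cP$. Now fix a small $\rho>0$.

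\paragraph{A coarse walk.}
Start at the uniform distribution, and continue while $F(u)<2^{n-2}(\frac12-n\rho)$. At such a point $\|u\|_\infty<\frac12-n\rho$ by Fact~\ref{f:F}(2), so at least three coordinates are at least $2\rho$. Choose a vector $v$ supported on three such coordinates, with $\|v\|_1=\rho$ and $v([n])=0$, that is orthogonal to a subgradient of $F$ at $u$. Move to $u\pm v$ with equal probabilities.

All coordinates stay in $[\rho,\frac12-\rho]$. The walk stops almost surely, because each step raises $\E\|u\|_2^2$ by at least $\rho^2/3$. Truncate it after a fixed number of steps, chosen so that it has stopped with probability at least $1-\rho$.

Let $A_k$ be the conditional mean of the increment of $F$ in step $k$. Both $F(u\pm v)\ge F(u)$, so the increment lies in $[0,2A_k]$. Since $A_k\le2^{n-2}\rho$ and $\E\sum_kA_k\le N/2$, the total increment differs from $\sum_kA_k$ by a martingale with second moment at most $\E\sum_kA_k^2=O(\rho)$. The total increment lies in $[0,N/2]$, and it is $N/2-O(\rho)$ with probability at least $1-\rho$. Therefore
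\begin{equation}\label{eq:A}
\E\Big(\sum_kA_k-N/2\Big)^2=O(\rho).
\end{equation}

\paragraph{General position.}
Translate the whole finite tree of positions by a small vector with coordinate sum zero, and recompute the $A_k$. The positions remain in $\cP$, and \eqref{eq:A} still holds by continuity. For two different nontrivial splits, the vectors $\ind_S,\ind_{S'},\ind_{[n]}$ are linearly independent. So for a generic translation, the hyperplanes $\{p(S)=\frac12\}$ that are transverse to a segment $[u-v,u+v]$ of the tree meet it at distinct points.

\paragraph{Refinement.}
On each segment, mark those intersection points and the two endpoints. Then $F$ is affine between neighbouring marks. Replace the coarse step by the following chain, started at $u$. From an unmarked point, make the martingale step to the two neighbouring marks. From an interior mark, make a crossing along the segment that is too short to reach another mark. Stop at an endpoint. Each endpoint is reached with probability $\frac12$, so the coarse walk keeps its law.

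A crossing of width $\kappa$ now raises the expectation of $F$ by exactly $\kappa$, and the other steps do not change it. Hence the total width $\Lambda_k$ within coarse step $k$ has conditional mean $A_k$. From any state, the expected remainder of $\Lambda_k$ is at most the oscillation of $F$ on the segment, which is $O(\rho)$. Expanding the square shows that the conditional second moment of $\Lambda_k$ is $O(\rho A_k)$. Thus $\E(\Lambda-\sum_kA_k)^2=O(\rho)$. Together with \eqref{eq:A}, this proves the lemma for small $\rho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:game}}\label{sec:game}

We turn the chain into a plan. Steps other than crossings are made between rounds and take no time.

\paragraph{Playing a crossing.}
Consider a crossing of fixed width $\kappa\le\frac14$, and let $a=o(1)$ be a parameter. The position is $u+yv$, starting from $y=0$. While $|y|\le\kappa-\mu$, play one round as follows. Put
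\[
\sigma=2\mu(a^2+y^2)\le\mu .
\]
With probability $\frac12$, let $\tilde\ell_t=\ind_S$ and decrease $y$ by $\sigma$. Otherwise let $\tilde\ell_t=\ind_{[n]\setminus S}$ and increase $y$ by $\sigma$. Once $|y|>\kappa-\mu$, finish with a martingale step to $y=\pm\kappa$.

In each of these rounds $g_t=\sigma$ and $|\tilde y_t|=|y|$. We call $\mu(2a^2+y^2)$ the \emph{profit} of the round. Then
\begin{equation}\label{eq:profit}
(1-3\mu)g_t-\mu\,\omega(\tilde y_t)\ge(1-4\kappa^2-6\mu)\cdot\mu(2a^2+y^2).
\end{equation}

For $j=1,2$, let $\chi_j\ge0$ be the even function with $\chi_j(0)=0$ and $\chi_j''=(a^2+y^2)^{-j}$. Across one step, $a^2+y^2$ changes by a factor $1+O(\mu)$. By Taylor's theorem, each round raises the expectation of $\chi_j(y)$ by $(1+O(\mu))\,2\mu^2(a^2+y^2)^{2-j}$. After the last round,
\[
\chi_1(y)=(1+o(1))\frac{\pi\kappa}{2a},\qquad\chi_2(y)=(1+o(1))\frac{\pi\kappa}{4a^3}.
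\]
By optional stopping, the crossing has
\begin{equation}\label{eq:cross}
\text{expected duration }(1+o(1))\frac{\pi\kappa}{8\mu^2a^3}
\qquad\text{and expected profit }(1+o(1))\frac{3\pi\kappa}{8\mu a}.
\end{equation}
Since $\chi_j\ge0$, the same expressions bound the expected remaining duration and profit from any value of $y$. In particular, the second moment of the duration is at most $2+o(1)$ times the square of its mean.

\paragraph{Idling.}
From any point of $\cP$ we can make a martingale step to the edge midpoints, by Fact~\ref{f:F}(1). At $(e_i+e_j)/2$ we can stay put and play $\ind_{\{i\}}$ or its complement at random. Such rounds have $g_t=\tilde y_t=0$. For $n\le3$ we idle throughout, which gives $\mathcal V=0=c_nW$.

\paragraph{The plan for $n\ge4$.}
Fix small $\eps,\eta>0$, and choose $a$ so that
\[
\frac N2\cdot\frac\pi{8\mu^2a^3}=(1-\eps)T .
\]
Then $a=O(z^{-2/3})$. Play the chain of Lemma~\ref{lem:walk}, then idle, and stop at time $T$. Only finitely many widths occur, so the errors in \eqref{eq:cross} are uniform.

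Without the deadline, the expected profit would be
\[
(1+o(1))\frac{3\pi\E\Lambda}{8\mu a}\ge\big(c_n(1-\eps)^{1/3}-C\sqrt\eta-o(1)\big)W .
\]
The conditional mean durations of the crossings add up to $(1+o(1))(1-\eps)T\cdot2\Lambda/N$. The actual total duration differs from this by a martingale with second moment $O(T^2\E\sum\kappa^2)=O(\eta T^2)$. By Chebyshev's inequality and Lemma~\ref{lem:walk}(2), the chain is unfinished at time $T$ with probability $O(\eta/\eps^2)$. In that event the expected remaining profit is $O(W)$, by Lemma~\ref{lem:walk}(3). With \eqref{eq:profit}, this gives
\[
\mathcal V\ge\big(c_n(1-\eps)^{1/3}-C\sqrt\eta-C\eta/\eps^2-o(1)\big)W .
\]
Letting $\eta$ and then $\eps$ tend to zero, we obtain plans of value $(c_n-o(1))W$.

Finally, apply Lemma~\ref{lem:plan} with $T'=T$. Both of its error terms are $o(W)$. \qed

\subsection{Large regret infinitely often}\label{sec:io}

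\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $T_1$ be large, $z_k=\varphi(T_k)$ and $T_{k+1}=\lceil z_k^4T_k\rceil$. Divide time into blocks of lengths $T_k$. In block $k$, use a fresh copy of the adversary of Proposition~\ref{prop:game} with parameters $(T_k,z_k)$.

Conditionally on the past, the event in \eqref{eq:success} occurs in block $k$ with probability at least $e^{\sqrt{z_k}/2}/\ln T_k$. Since $\ln T_k=O(k\ln z_k)$, this exceeds $1/k$ for large $k$. By L\'evy's conditional Borel--Cantelli lemma \cite[Theorem 12.15]{Williams}, the event occurs in infinitely many blocks almost surely.

Let $t_k$ be the end of block $k$. We must account for the earlier blocks, measured against the best expert of block $k$. By the bound on the spread, the mean regret in block $j$ against any one expert is at least $-Cz_j\sqrt{T_j}$. By Azuma's inequality and the Borel--Cantelli lemma, almost surely $|M_{t_j}|\le\varphi(t_j)\sqrt{t_j}$ for all large $j$. So the earlier blocks lower the regret by at most $O(z_k\sqrt{T_{k-1}})=O(\sqrt{T_k}/z_k)$. Also
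\[
\varphi(t_k)\sqrt{t_k}=z_k\sqrt{T_k}+O(\sqrt{T_k}/z_k^3).
\]
Both errors are $o(z_k^{-1/3}\sqrt{T_k})$. Hence $\Exc(t_k)\ge c_n-o(1)$ for infinitely many $k$.
\end{proof}

\subsection{Loss-driven algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:driven}]
Fix a small $\eps>0$. We extend the plan of value $(c_n-o(1))W$ from Section~\ref{sec:game}. At time $T$ its position is in $\cP$, so we may step to an edge midpoint $(e_i+e_j)/2$. From there, play one more crossing with $S=\{i\}$, $v=e_i-e_j$ and $\kappa=\frac14$. Choose its parameter $a$ so that $\pi\kappa/(8\mu^2a^3)=2\eps T$. Stop when the crossing ends, or after $\lfloor\eps T\rfloor$ rounds.

Optional stopping for $\chi_2$ shows that the crossing ends within that time with probability at most $\frac12+o(1)$. Every round has profit at least $2\mu a^2$. By \eqref{eq:profit}, the extension adds at least $c\,\eps^{1/3}W$ to the value, for an absolute constant $c>0$. Lemma~\ref{lem:plan} now gives a deterministic adversary that keeps the spread at most $20z\sqrt T$ and stops at a time $\tau\in[T,(1+\eps)T]$ with
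\[
\Rb_\tau\ge\mu\sum_{t\le\tau}\omega(y_t)+(c_n+c\,\eps^{1/3}-o(1))W .
\]

Use this adversary in each block of Section~\ref{sec:io}. Against a loss-driven algorithm, all plays, costs and block lengths are nonrandom. So Lemma~\ref{lem:tail} can be applied with the horizon $\tau$, for which its coefficient $(1+\theta)z/\sqrt\tau$ is at most $\mu$. The argument of Section~\ref{sec:io} then gives
\[
\limsup_t\Exc(t)\ge\frac{c_n+c\,\eps^{1/3}}{\sqrt{1+\eps}}\qquad\text{almost surely.}
\]
The right side exceeds $c_n$ when $\eps$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}\label{sec:many}

Here $T\to\infty$ first, with $n$ and $z$ fixed. By Lemmas~\ref{lem:tail} and~\ref{lem:plan}, every plan with $T'=T$ gives
\begin{equation}\label{eq:general}
r(n,T,z)\ge(z/2-z^{-1/2})\sqrt T+\mathcal V-8z^2 .
\end{equation}

\paragraph{Part (2).}
The lower bound is \eqref{eq:general} for the idle plan. For the upper bound, use Lemma~\ref{lem:ftrl} with $\mu=z/\sqrt T$ and the constant $w=(2^{-n}T/\mu)^{1/3}$. Then $a=\frac\pi4(2^n/z^2)^{1/3}\le1$ and $-\min h_w\le2^{n-3}w$, so
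\[
\Rb_T-\mu D_T\le2^{n-2}w+\mu a^2T+8z^2\le(4^n/z)^{1/3}\sqrt T+8z^2 .
\]
Now apply \eqref{eq:noise}.

\paragraph{Part (1).}
The upper bound is \eqref{eq:classical}. For the lower bound we use $m=\lceil(1-\eps)n\rceil$ experts as counterweights. From the remaining experts form $k=\lceil\ln n\rceil$ groups of size $n'=\lfloor(n-m)/k\rfloor$. The comparator gives mass $b=1/(k+1)$ to each group. It gives the counterweights the fixed masses $b/2,b/4,\ldots,b2^{1-m},b2^{1-m}$, and it gives any leftover experts mass zero. Within a group, the mass is proportional to each expert's probability of being the group's best at time $T$, if the remaining costs are independent fair bits and ties are broken by index.

In each round, draw a uniform cost vector for each group. Its contribution to $\ip{\tilde\ell_t-\frac12\ind_{[n]}}{u_{t-1}}$ lies in $[-b/2,b/2]$. Go through the groups, complementing a group's vector when necessary, so that the running total stays in that interval. Then choose the costs of the counterweights so that the total is at most $2^{-m}$ in absolute value. Finally, complement the entire vector with probability $\frac12$.

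The last step makes every cost conditionally fair, and it makes each group's vector conditionally uniform. Hence $u_t$ is a martingale, and we have a plan with $|\tilde y_t|\le2^{-m}$. Its total penalty is at most $2\mu T4^{-m}\le4\sqrt T$. If $B_1,\ldots,B_{n'}$ are independent $\mathrm{Bin}(T,\frac12)$ variables, then
\[
\E\sum_{t\le T}g_t=\frac T2-\E\Big\langle\sum_{t\le T}\tilde\ell_t,\,u_T\Big\rangle=kb\,\E\Big[\frac T2-\min_iB_i\Big].
\]
After division by $\sqrt T$, this converges to $kb/2$ times the expected maximum of $n'$ independent standard normal variables. That limit is $(1+o(1))\sqrt{(\ln n)/2}$ as $n\to\infty$ \cite[Theorem 3.7]{CBL}. Now apply \eqref{eq:general}. \qed

\section{Derivation of the regularizer in continuous time}

This section explains where $\psi_w$ comes from. It is heuristic, and the proofs do not rely on it.

Consider a single split, and let the gap $g$ between its two sides move as a Brownian motion. An algorithm derived from a potential $\Phi(g)$ has imbalance $|y|=|\Phi'(g)|$. By It\^o's formula, the adversary gains at rate $\frac12\Phi''$ while paying $\mu(\Phi')^2$. The adversary is indifferent between all gaps when
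\[
\tfrac12\Phi''-\mu(\Phi')^2=\mu a^2
\]
for a constant $a$. This equation takes the place of the backward heat equation in~\cite{HLPR}.

The substitution $f=e^{-2\mu\Phi}$ turns it into $f''=-(2\mu a)^2f$. So $f(g)=\cos(2\mu ag)$, which is the principal Dirichlet eigenfunction of the interval $(-w,w)$ with $w=\pi/(4\mu a)$. The function $\psi_w$ is the convex conjugate of $\Phi$.

With one such term for each split, the algorithm pays $Nw/2$ for the range of its regularizer on $\cP$, and $\mu a^2T$ for the passage of time. The best choice of $w$ gives
\[
\min_{w>0}\Big\{\frac{Nw}2+\frac{\pi^2T}{16\mu w^2}\Big\}=c_n\Big(\frac T\mu\Big)^{1/3}.
\]
The same balance between a length and a principal eigenvalue produces the exponent $1/3$ for the one-dimensional Wiener sausage~\cite{DV}.

\end{document}
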